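\documentclass{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ys}{y^\star}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{defin}[theo]{Definition}
\newtheorem{rmk}[theo]{Remark}
\newtheorem{assumpt}[theo]{Assumption}
\numberwithin{equation}{section}

\title{Exact Constraint Dissolving at Positive Temperature\\ for Bilevel Optimization with a Strongly Convex Lower Level}
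\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider bilevel problems whose upper-level objective is path-differentiable and Lipschitz in the lower-level variable $y\in\R^p$, $p\ge2$, and whose lower level is strongly convex with a Lipschitz, continuously differentiable Hessian. Hu, Xiao, Liu and Toh found an explicit function with the same stationary points as such a problem. We show that the entire hyper-objective $\Phi$ can be recovered from an explicit function. For each temperature $\tau>0$ we construct a function $h$, with a finite penalty parameter, such that
$\int e^{-h(x,y)/\tau}\,dy=Z e^{-\Phi(x)/\tau}$
for every $x$, where $Z$ is a known constant. The formula uses exact lower-level derivatives up to order three and a fixed number of Newton steps. One step suffices if $h$ may have a logarithmic singularity, and $\lceil\log_2p\rceil$ steps give a locally bounded $h$. Poincar\'e inequalities pass from $\Phi$ to $h$ with no dimension-dependent loss. From a warm start, we obtain an unbiased hypergradient estimator for smooth data and an exact Metropolis method, both with a fixed worst-case cost per step. We also determine the price of removing the bias. On a class with Lipschitz Hessians, a coordinate of the lower-level solution can be estimated from $N\ge1$ evaluation points, without bias and with uniformly bounded $s$-th moment ($1<s<\infty$), if and only if $2^N>p(1-1/s)$. With only gradients and Hessian-vector products, at least $p/2$ calls are needed, even for quadratics and a uniformly bounded first moment.
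\end{abstract}

\section{Introduction}

The subject of this paper is the bilevel problem
\begin{equation}\tag{BLO}\label{BLO}
\begin{aligned}
\min_{x\in\R^n,\,y\in\R^p}\quad & f(x,y) && \text{(upper level)}\\
\text{s.t.}\quad & y=\mathop{\arg\min}_{y'\in\R^p}\ g(x,y') && \text{(lower level)}.
\end{aligned}
\end{equation}
We take $p\ge2$, which can always be arranged by adding a dummy variable. The following conditions are in force throughout, with positive constants $M,L,Q,\mu$.

\begin{assumpt}[Blanket assumptions]\label{ass}\leavevmode
\begin{enumerate}
\item $f$ is locally Lipschitz and has a conservative field $\mathcal D_f$ whose elements $(d_x,d_y)$ satisfy $\norm{d_y}\le M$.
\item $G:=\nabla_yg$ is continuously differentiable and $L$-Lipschitz on $\R^n\times\R^p$.
\item $H:=\nabla^2_{yy}g$ is continuously differentiable, is $Q$-Lipschitz in $y$, and satisfies $H\succeq\mu I_p$.
\end{enumerate}
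\end{assumpt}

These conditions follow from those of Hu, Xiao, Liu and Toh \cite{HXLT}. They allow $f$ to be nonconvex and nonsmooth. Let $\ys(x)$ be the lower-level solution, $\M:=\{G=0\}$ the feasible region, and $\Phi(x):=f(x,\ys(x))$ the hyper-objective. When $e^{-\Phi/\tau}$ is integrable, the Gibbs measure at temperature $\tau>0$ is
\begin{equation}\label{gibbs}
\nu(dx)\ \propto\ e^{-\Phi(x)/\tau}\,dx .
\end{equation}
Annealing methods sample $\nu$ in order to solve \ref{BLO} globally. The same measure is the posterior of a Bayesian inverse problem with an implicit forward model \cite{Stuart}, and the output law of the exponential mechanism in private bilevel optimization \cite{LowyLiu}. The common difficulty is that a finite lower-level computation does not, in general, return $\Phi(x)$ or $\nabla\Phi(x)$.

\subsection{Existing works}

Most bilevel methods truncate the lower-level solve and control the resulting bias \cite{GW,Grazzi,Kwon}; see \cite{GWY} for a recent lower bound for finding approximate stationary points with noisy gradients. Randomized truncation removes the bias \cite{RG,BA}, and it can be built into Markov chains \cite{Lyne,CaiAdams}. One can also refine the lower-level solution until an acceptance test is decided, as in the series method \cite{Devroye}. These devices can have small expected cost, but their number of inner iterations has no deterministic bound.

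A second line of work treats $G=0$ as a constraint. Samplers on manifolds solve a nonlinear equation at each step \cite{Zappa}, or are attracted to the manifold and are exact in the continuous-time limit \cite{ZLT}. Stiff penalties with Fixman's determinant correction \cite{Fixman,LRS} are exact as the penalty parameter tends to infinity. Car--Parrinello dynamics \cite{CP} avoids the inner minimization and is exact as a fictitious mass tends to zero. Gibbs measures have also been used to select among lower-level solutions \cite{Masiha}, which is a different problem from sampling \eqref{gibbs}.

For stationary points no limit is needed, as smooth exact penalty functions show \cite{Estrin}. Building on the constraint dissolving approach of \cite{XLT}, Hu et al.\ \cite{HXLT} combined the Newton map $\A(x,y):=y-H(x,y)^{-1}G(x,y)$ with a quadratic penalty:
\begin{equation}\tag{CDB}\label{CDB}
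h_0(x,y):=f(x,\A(x,y))+\frac\beta2\norm{G(x,y)}^2 .
\end{equation}
They proved that \ref{CDB} and \ref{BLO} have the same stationary points, in the sense of conservative fields, once $\beta\ge2MQ/\mu^3$. A related function is used for nonconvex lower levels in \cite{Hybrid}. We know of no earlier counterpart of this exactness for Gibbs measures at a bounded evaluation cost.

\subsection{Motivation}

We look for a function $h$, computable from a fixed number of evaluations of $f$, $g$ and their derivatives, such that
\begin{equation}\label{goal}
\int_{\R^p}e^{-h(x,y)/\tau}\,dy=Z\,e^{-\Phi(x)/\tau}\qquad\text{for all }x\in\R^n,
\end{equation}
where $Z$ depends on neither $x$ nor the instance. Any unconstrained sampler that is exact for $h$ would then be exact for $\nu$.

No function of the shape of \ref{CDB} can do this. Suppose $h=f(x,\B(x,y))+P(x,y)$, where $\B$ and the finite function $P$ are built from $g$ alone. Fix $x$, and compare \eqref{goal} for $f=0$ and for $f=\norm{y-y_0}$ with $y_0=\ys(x)$. It follows that $\B(x,y)=\ys(x)$ for almost every $y$, so $\B$ has to solve the lower level exactly.

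Our starting point is to use $e^{-h_0/\tau}$ as a \emph{tail probability}. The trajectories of the continuous Newton flow \cite{Smale} form rays that leave $\ys(x)$. When $\beta\ge2MQ/\mu^3$, the function $h_0$ increases from $\Phi(x)$ to $+\infty$ along each ray. Hence minus the derivative of $e^{-h_0/\tau}$ along a ray is an explicit positive density, and its total mass is exactly $e^{-\Phi(x)/\tau}$. Averaging over the rays gives \eqref{goal}. The change of variables here is the one behind the Kac--Rice formula \cite{AW}, and the integration along rays is the one behind Sobolev's integral representation \cite[Chapter 4]{BS}. Constraint dissolving makes the resulting kernel positive, and further Newton steps make it bounded.

\subsection{Contributions}

\emph{An exact potential.} Under Assumption \ref{ass}, Theorem \ref{thm:main} gives an explicit solution of \eqref{goal}. With one Newton step it holds at every temperature under the threshold $\beta\ge2MQ/\mu^3$ of \cite{HXLT}, and $h$ has a logarithmic singularity on $\M$ if $p>2$. With $\lceil\log_2p\rceil$ steps and a larger explicit threshold, $h$ is locally bounded. In both cases a Poincar\'e inequality for $\nu$ carries over to the Gibbs measure of $h$ with no dimension-dependent loss (Theorem \ref{thm:poincare}).

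\emph{Exact algorithms of fixed cost.} From a warm start, $\lceil\log_2p\rceil$ Newton steps give a bounded unbiased estimator of $\Phi(x)$, and of $\nabla\Phi(x)$ for smooth data (Theorem \ref{thm:est}). For proposals of length at most $\mu^2/(2LQ)$, we obtain a Markov chain of fixed cost per iteration whose stationary $x$-marginal is $\nu$. Its spectral gap is at least $1/23$ of that of the Metropolis chain that knows $\Phi$ exactly (Theorem \ref{thm:mh}).

\emph{Lower bounds.} On a class where the Hessian and its Lipschitz constant are controlled, we find the exact number $N\ge1$ of evaluation points needed for unbiased estimation of the lower-level solution. The condition is $2^N>p(1-1/s)$ for a uniformly bounded $s$-th moment, $1<s<\infty$, and $2^N\ge p$ for a uniformly bounded estimator (Theorem \ref{thm:sharp}). Hence $\lceil\log_2p\rceil$ is optimal among uniformly coercive solutions of \eqref{goal}, with any number of auxiliary variables. Hessian-free constructions with a uniformly bounded first moment need at least $p/2$ calls (Theorem \ref{thm:hf}).

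All our constructions use exact derivatives of $g$, including directional third derivatives, and exact linear algebra.

\section{Preliminaries}

\subsection{Basic notations}

We write $\norm{\cdot}$ for the Euclidean and operator norms, and $\mathbb B_\rho$ for the closed ball of radius $\rho$ about $0\in\R^p$. We set
\[
a:=\mu^2/Q,\qquad r:=\norm{G(x,y)},\qquad t:=r/a .
\]
The result of $N$ Newton steps is $\A_N$, so $\A_0(x,y)=y$ and $\A_{j+1}(x,y)=\A(x,\A_j(x,y))$. We always write $m:=2^N$, and we omit the arguments $(x,y)$ when they are clear.

\subsection{Conservative field}

We need only one property of conservative fields \cite{BP}. For every absolutely continuous curve $\gamma$ and almost every $u$, the equality $(f\circ\gamma)'(u)=\inner{v,\gamma'(u)}$ holds for all $v\in\mathcal D_f(\gamma(u))$. Functions with such a field are called path-differentiable. They include $C^1$ functions and locally Lipschitz definable functions.

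Fix a Borel selection $f_y(x,y)$ of the $y$-components of $\mathcal D_f(x,y)$. Then $\norm{f_y}\le M$, and $f$ is $M$-Lipschitz in $y$. Our results hold for every such selection.

\subsection{Newton rays}

For fixed $x$, the map $G(x,\cdot)$ is a diffeomorphism of $\R^p$. Denote its inverse by $Y(x,\cdot)$. By the implicit function theorem, $Y$ is $C^1$, with $\norm{D_zY}\le1/\mu$ and $\norm{D_xY}\le L/\mu$. The substitution $z=G(x,y)$ gives $dz=\det H\,dy$.

For a unit vector $\theta$, the \emph{Newton ray} $y(r):=Y(x,r\theta)$ starts at $\ys(x)$ and satisfies $ry'(r)=H^{-1}G$. For a map $\B$ that is $C^1$ in $y$, define
\begin{equation}\label{dot}
\dot\B:=D_y\B\,[H^{-1}G],\qquad\text{so that}\qquad \dot\B(x,y(r))=r\frac{d}{dr}\B(x,y(r)).
\end{equation}
Differentiating the Newton map gives
\begin{equation}\label{DA}
D_y\A[u]=H^{-1}\,\nabla^3_{yyy}g[u]\,H^{-1}G .
\end{equation}
So for $N\ge1$, both $\A_N$ and $\dot\A_N$ are computed in one pass from derivatives of $g$ at the $N$ points $\A_0,\dots,\A_{N-1}$.

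\begin{lem}\label{lem:newton}
For all $(x,y)$ and $N\ge1$,
\[
\norm{G(x,\A_N)}\le2a\,(t/2)^m,\qquad
\norm{\A_N-\ys(x)}\le\frac\mu Q\,\frac{t^m}{m},\qquad
\Vert\dot\A_N\Vert\le\frac\mu Q\,t^m .
\]
\end{lem}

\begin{proof}
Put $t_j:=\norm{G(x,\A_j)}/a$. Taylor's formula gives $\norm{G(x,\A)}\le\frac Q2\norm{H^{-1}G}^2$. Hence $t_{j+1}\le t_j^2/2$ and $t_j\le2(t/2)^{2^j}$, which is the first claim. Strong convexity then gives $\norm{\A_N-\ys}\le(\mu/Q)\,2(t/2)^m$. By \eqref{DA}, the derivative of $\A$ at $\A_j$ has norm at most $t_j$. Therefore
\[
\Vert\dot\A_N\Vert\le\frac r\mu\prod_{j<N}t_j\le\frac\mu Q\,t\,m\,(t/2)^{m-1}=\frac\mu Q\,2m\,(t/2)^m .
\]
The last two claims follow from $2m\le2^m$.
\end{proof}

\section{Theoretical properties}

\subsection{Equivalence: Gibbs measure}

Newton's method need not converge far from $\M$, so there we keep only its first step. Fix a $C^\infty$ function $\chi:\R\to[0,1]$ with $\chi=1$ on $(-\infty,\frac12]$, $\chi=0$ on $[1,\infty)$ and $|\chi'|\le3$. For $N\ge1$ and an integer $d\ge2$, define
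\begin{gather*}
\B:=\A+\chi(t)(\A_N-\A),\qquad
K(r):=\int_0^\infty\Big(1+\frac{2\tau u}{\beta r^2}\Big)^{d/2-1}e^{-u}\,du,\\
c:=\frac{K(r)}{\beta r^2}\,\inner{f_y(x,\B),\dot\B},
\end{gather*}
with $c:=0$ on $\M$. The function $K$ is expressed by an incomplete gamma function, and is a polynomial in $r^{-2}$ when $d$ is even. Our potential is
\begin{equation}\label{h}
h(x,y):=f(x,\B)+\frac\beta2r^2-\tau\log\det H-\tau\log(1+c)+\tau(p-d)\log r .
\end{equation}
The last term is absent when $d=p$. When $d<p$, we have $h=-\infty$ on the null set $\M$.

\begin{assumpt}\label{ass:par}
One of the following holds.
\begin{enumerate}
\item[(a)] $N=1$, $d=2$ and $\beta\ge2MQ/\mu^3$.
\item[(b)] $2\le d\le\min\{p,2^N\}$ and $\beta\ge\max\{16MQ/\mu^3,\ 8(d-2)\tau Q^2/\mu^4\}$.
\end{enumerate}
\end{assumpt}

In case (a) we have $\B=\A$ and $K=1$. Off $\M$, the difference $h-h_0$ is then $\tau$ times a function that does not depend on $\tau$. Thus \ref{CDB} is the zero-temperature limit of \eqref{h}.

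\begin{lem}\label{lem:c}
Under Assumption \ref{ass:par}, $|c|\le\frac12$ on $\R^n\times\R^p$.
\end{lem}

\begin{proof}
Note that $(\mu/Q)t^2=Qr^2/\mu^3$. In case (a), Lemma \ref{lem:newton} gives $|c|\le MQ/(\beta\mu^3)\le\frac12$.

In case (b), since $\dot t=t$,
\[
\dot\B=(1-\chi)\dot\A+\chi\dot\A_N+t\chi'(t)(\A_N-\A).
\]
By Lemma \ref{lem:newton}, $(Q/\mu)\Vert\dot\B\Vert$ is at most $t^m\le t^d$ for $t\le\frac12$, at most $t^2+3t^3\le4t^2$ for $\frac12\le t\le1$, and at most $t^2$ for $t\ge1$. In all three ranges it is at most $4t^2\min\{1,2t\}^{d-2}$.

The function $K$ is nonincreasing, while $r^{d-2}K(r)$ is nondecreasing. Using also $1+v\le e^v$, we get
\[
K(r)\min\{1,2t\}^{d-2}\le K(a/2)\le\int_0^\infty\exp\Big(\frac{4(d-2)\tau u}{\beta a^2}-u\Big)du\le2 .
\]
Therefore $|c|\le8MQ/(\beta\mu^3)\le\frac12$.
\end{proof}

\begin{theo}\label{thm:main}
Suppose Assumption \ref{ass:par} holds. Then for every $x\in\R^n$,
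\[
\int_{\R^p}e^{-h(x,y)/\tau}\,dy=Z\,e^{-\Phi(x)/\tau},\qquad
Z:=\int_{\R^p}\norm z^{d-p}e^{-\beta\norm z^2/(2\tau)}\,dz .
\]
In particular, if $\nu$ exists, then the probability measure $\Pi\propto e^{-h/\tau}\,dx\,dy$ exists and its $x$-marginal is $\nu$.
\end{theo}

\begin{proof}
Let $q$ be the probability density on $(0,\infty)$ proportional to $r^{d-1}e^{-\beta r^2/(2\tau)}$, and let $S(r):=\int_r^\infty q(v)\,dv$. The substitution $u=\beta(v^2-r^2)/(2\tau)$ gives
\begin{equation}\label{mills}
\frac{S(r)}{q(r)}=\frac{\tau K(r)}{\beta r}.
\end{equation}
Fix $x$ and a Newton ray $y(r)=Y(x,r\theta)$, and set
\[
\delta(r):=\frac{f(x,\B(x,y(r)))-\Phi(x)}{\tau}.
\]
This function is locally Lipschitz on $[0,\infty)$, and $\delta(0)=0$. The chain rule for $\mathcal D_f$, together with \eqref{dot} and \eqref{mills}, shows that for almost every $r$,
\[
\delta'(r)=\frac{\inner{f_y(x,\B),\dot\B}}{\tau r}=c\,\frac{q(r)}{S(r)} .
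\]
Since $q/S=(-\log S)'$, Lemma \ref{lem:c} yields
\begin{equation}\label{delta}
|\delta(r)|\le-\tfrac12\log S(r).
\end{equation}
Put $\tilde S:=Se^{-\delta}$. Then $\tilde S(0)=1$, and $\tilde S\le S^{1/2}\to0$ as $r\to\infty$. Moreover,
\begin{equation}\label{qtilde}
\tilde q:=-\tilde S'=q\,e^{-\delta}(1+c)>0\quad\text{almost everywhere}.
\end{equation}
So $\tilde q=\tilde q_{x,\theta}$ is a probability density on every ray.

Now substitute $z=G(x,y)=r\theta$ in the integral of
\[
e^{-h/\tau}=e^{-\Phi/\tau}\,e^{-\delta}(1+c)\,r^{d-p}e^{-\beta r^2/(2\tau)}\det H .
\]
If $d\theta$ is the uniform probability measure on the unit sphere, the measure $e^{-h/\tau}dy$ becomes
\begin{equation}\label{disint}
Z\,e^{-\Phi(x)/\tau}\,\tilde q_{x,\theta}(r)\,dr\,d\theta .
\end{equation}
By Tonelli's theorem, its total mass is $Ze^{-\Phi(x)/\tau}$.
\end{proof}

The choice $d=p$ is available as soon as $N\ge\log_2p$. It gives $Z=(2\pi\tau/\beta)^{p/2}$ and removes the singularity.

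\begin{prop}\label{prop:reg}
Suppose Assumption \ref{ass:par} holds with $d=p$. Then $h$ is locally bounded, and
\begin{equation}\label{coercive}
h(x,y)\ge\Phi(x)+\frac{\beta\mu^2}{4}\norm{y-\ys(x)}^2-\tau\log(2L^p).
\end{equation}
If moreover $f$ and $g$ are $C^\infty$, $f_y=\nabla_yf$, and $2^N>p+k$ for an integer $k\ge0$, then $h$ is $C^k$.
\end{prop}

\begin{proof}
Lemma \ref{lem:newton} gives $\norm{\B-\ys}\le Qr^2/(2\mu^3)$, so $|f(x,\B)-\Phi|\le\beta r^2/4$. The first two claims follow from $|c|\le\frac12$, $\mu I\preceq H\preceq LI$ and $r\ge\mu\norm{y-\ys}$.

For the last claim, only the term $c$ near $\M$ needs attention. Work in the smooth coordinates $(x,z)$. The function $\inner{\nabla_yf(x,\B),\dot\B}$ is $C^\infty$ and is $O(\norm z^m)$. Its derivatives of order $j\le m$ are therefore $O(\norm z^{m-j})$, locally uniformly in $x$. By \eqref{mills}, $K(r)/r^2$ is $r^{-p}$ times a smooth function of $r\in[0,\infty)$, so its derivatives of order $j$ in $z$ are $O(\norm z^{-p-j})$. Hence the derivatives of $c$ of order $j\le k$ are $O(\norm z^{m-p-j})$. They extend continuously by zero to $\M$, and $c$ is $C^k$.
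\end{proof}

\subsection{Equivalence: Poincar\'e inequality}

An exact marginal would be of little use if the extra variable created bottlenecks. For a probability measure $P$, let $C_P$ be the least constant such that $\Var_P(\varphi)\le C_P\,\E_P\norm{\nabla\varphi}^2$ for all bounded, Lipschitz, $C^1$ functions $\varphi$. This constant governs the $L^2$ convergence of Langevin diffusions.

We use the following standard facts; see \cite{BGL}. Poincar\'e inequalities tensorize. The unit sphere of $\R^p$ has constant $1/(p-1)$. A density $e^{-V}$ on an interval with $V''\ge\sigma^{-2}$ has constant at most $\sigma^2$. Finally, with $\sigma^2:=\tau/\beta$, the density $q$ above is that of the norm of an $N(0,\sigma^2I_d)$ vector. Gaussian isoperimetry and concentration therefore give
\begin{equation}\label{iso}
q\ge\sigma^{-1}\sqrt{2/\pi}\,\min\{S,1-S\},\qquad S\big(\sigma(\sqrt d+2)\big)\le e^{-2}.
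\end{equation}

\begin{theo}\label{thm:poincare}
Suppose Assumption \ref{ass:par} holds and $\nu$ exists. Then
\[
C_\nu\ \le\ C_\Pi\ \le\ 161\Big(1+\frac{L^2}{\mu^2}\Big)C_\nu+\frac{2000\,\tau}{\beta\mu^2}.
\]
\end{theo}

\begin{proof}
The first inequality follows by testing with functions of $x$ alone. For the second, define $r_1<r_2$ by $S(r_i)=e^{-i}$. We control the region $r>r_2$ by a Hardy inequality on each ray, and the region $r\le r_2$ by comparison with a product measure.

Fix a ray. By \eqref{qtilde}, $\tilde q/\tilde S=(1+c)q/S\ge q/(2S)$. With \eqref{iso}, this gives
\[
\tilde S\le\sigma\sqrt{2\pi}\,\tilde q\ \text{ a.e.\ on }[r_1,\infty),\qquad
\int_{r_1}^{r_2}\tilde q\ge(1-e^{-1/2})\tilde S(r_1)\ge\tfrac13\tilde S(r_1).
\]
Let $u$ be bounded and Lipschitz on $[0,\infty)$, and let $v\in[r_1,r_2]$. Integration by parts gives
\[
\int_v^\infty(u-u(v))^2\tilde q=2\int_v^\infty(u-u(v))u'\tilde S\le2\sigma\sqrt{2\pi}\int_v^\infty|u-u(v)|\,|u'|\,\tilde q .
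\]
By the Cauchy--Schwarz inequality, the left side is at most $8\pi\sigma^2\int_0^\infty (u')^2\tilde q$. Hence
\[
\int_{r_2}^\infty u^2\tilde q\le2u(v)^2\tilde S(r_1)+16\pi\sigma^2\int_0^\infty(u')^2\tilde q .
\]
Averaging over $v\in[r_1,r_2]$ with weight $\tilde q$, we obtain
\begin{equation}\label{hardy}
\int_0^\infty u^2\tilde q\le7\int_0^{r_2}u^2\tilde q+16\pi\sigma^2\int_0^\infty(u')^2\tilde q .
\end{equation}

Let $\Pi_0:=\nu(dx)\,d\theta\,q(r)dr$, and view $\Pi$ in the coordinates $(x,z)$, where $z=r\theta$. By \eqref{delta}--\eqref{disint}, the density $d\Pi/d\Pi_0$ lies in $[\frac1{2e},\frac{3e}2]$ on $\{r\le r_2\}$. The ratio of these bounds is $3e^2<23$. Conditioned on $\{r\le r_2\}$, the measure $\Pi_0$ is a product, and its factors have Poincar\'e constants at most $C_\nu$, $1/(p-1)$ and $\sigma^2$. Also, \eqref{iso} and $2\le d\le p$ give $r_2^2/(p-1)\le12\sigma^2$.

Given $\varphi$, let $u(x,z):=\varphi(x,Y(x,z))-b$, where the constant $b$ centers $u$ under this conditioned product measure. Tensorization and the density bounds give
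\[
\int_{r\le r_2}u^2\,d\Pi\le23\int\big(C_\nu\norm{\nabla_xu}^2+12\sigma^2\norm{\nabla_zu}^2\big)\,d\Pi .
\]
Now integrate \eqref{hardy} over $x$ and $\theta$:
\[
\Var_\Pi(\varphi)\le\int u^2d\Pi\le161\,C_\nu\int\norm{\nabla_xu}^2d\Pi+2000\,\sigma^2\int\norm{\nabla_zu}^2d\Pi .
\]
The theorem follows from $\norm{\nabla_xu}^2\le(1+L^2/\mu^2)\norm{\nabla\varphi}^2$ and $\norm{\nabla_zu}\le\norm{\nabla\varphi}/\mu$.
\end{proof}

\section{Algorithmic design}

The potential \eqref{h} can be handed to an unconstrained sampler as it stands. For explicit discrete-time guarantees, it is convenient to replace the Gaussian profile by a uniform one on a thin tube around $\M$.

\subsection{A common framework}

Fix $N\ge1$ and $0<\rho\le a/p$, and put
\[
R(r):=\frac{(\rho/r)^p-1}{p}\quad(0<r\le\rho),\qquad R(0):=0 .
\]
Call $F:\R^p\to\R^k$ \emph{admissible} if it is locally Lipschitz and comes with a locally bounded Borel map $F'$ such that $(F\circ\gamma)'=F'(\gamma)\gamma'$ almost everywhere along every $C^1$ curve $\gamma$. All $C^1$ maps are admissible, and so are $f(x,\cdot)$ and $e^{-f(x,\cdot)/\tau}$.

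\begin{prop}\label{prop:tube}
For every $x$ and every admissible $F$,
\begin{equation}\label{tube}
F(\ys(x))=\frac1{\vol\mathbb B_\rho}\int_{r\le\rho}\Big(F(\A_N)-R(r)F'(\A_N)\dot\A_N\Big)\det H\,dy .
\end{equation}
Moreover, for $0<r\le\rho$,
\begin{equation}\label{tubebounds}
\norm{\A_N-\ys(x)}\le\frac\rho{2p\mu},\qquad R(r)\Vert\dot\A_N\Vert\le\frac\rho{2p\mu}\Big(\frac r\rho\Big)^{m-p}.
\end{equation}
\end{prop}

\begin{proof}
Since $m\ge2$ and $\rho/a\le1/p$, we have $(\mu/Q)t^m\le\frac\rho{p\mu}(r/\rho)^m$. So \eqref{tubebounds} follows from Lemma \ref{lem:newton} and $p\ge2$. In particular, the integral in \eqref{tube} converges absolutely.

Along a Newton ray, for almost every $r\in(0,\rho)$,
\[
-\frac d{dr}\Big[\big(1-(r/\rho)^p\big)F(\A_N)\Big]=\frac{p\,r^{p-1}}{\rho^p}\Big(F(\A_N)-R(r)F'(\A_N)\dot\A_N\Big).
\]
The integral of the left side over $(0,\rho)$ is $F(\ys(x))$. Averaging over $\theta$ and substituting $z=G(x,y)$ gives \eqref{tube}.
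\end{proof}

We cannot draw points from the tube directly, but we can cover it by a slightly larger ellipsoid. For $\bar y\in\R^p$ and $\bar H:=H(x,\bar y)$, let
\[
\mathcal E(x,\bar y):=\big\{y:\Vert\bar H(y-\bar y)\Vert\le(1+1/p)\rho\big\},\qquad
W(y):=\one_{\{r\le\rho\}}\,(1+1/p)^p\,\frac{\det H(x,y)}{\det\bar H}.
\]

\begin{lem}\label{lem:ell}
Suppose $\norm{G(x,\bar y)}\le\rho/(4p)$. Then $\{y:r\le\rho\}\subset\mathcal E(x,\bar y)$, $0\le W\le9$, and
\begin{equation}\label{W}
\frac{W}{\vol\mathcal E(x,\bar y)}=\one_{\{r\le\rho\}}\frac{\det H}{\vol\mathbb B_\rho}.
\end{equation}
\end{lem}

\begin{proof}
If $r\le\rho$, strong convexity gives $\norm{y-\bar y}\le9\rho/(8\mu)$. By Taylor's formula,
\[
\Vert\bar H(y-\bar y)\Vert\le\rho+\frac\rho{4p}+\frac{81\rho^2}{128a}\le\Big(1+\frac1p\Big)\rho .
\]
Also $\Vert\bar H^{-1}H\Vert\le1+Q\norm{y-\bar y}/\mu\le1+9/(8p)$, so $W\le e^{17/8}<9$. Equation \eqref{W} follows from the formula for the volume of an ellipsoid.
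\end{proof}

\subsection{An unbiased estimator of fixed cost}

Algorithm \ref{alg:est} evaluates \eqref{tube} at one random point. Its warm start $\bar y$ can be obtained from any point with $r\le a$ by $\lceil\log_2\log_2(2a/\eta)\rceil$ Newton steps, by Lemma \ref{lem:newton}.

\begin{algorithm}[htbp]
\caption{Unbiased estimator of $F(\ys(x))$.}\label{alg:est}
\begin{algorithmic}[1]
\Require $x$, $\bar y$ and $\eta>0$ with $\norm{G(x,\bar y)}\le\eta\le a/(4p^2)$.
\State Set $\rho=4p\eta$ and $N=\lceil\log_2p\rceil$.
\State Draw $y$ uniformly from $\mathcal E(x,\bar y)$. If $r>\rho$, return $\hat F=F(\bar y)$.
\State Compute $\A_N$ and $\dot\A_N$ at $(x,y)$.
\State Return $\hat F=F(\bar y)+W(y)\big(F(\A_N)-F(\bar y)-R(r)F'(\A_N)\dot\A_N\big)$.
\end{algorithmic}
\end{algorithm}

\begin{theo}\label{thm:est}
Let $F$ be admissible with $\norm{F'}\le\ell$. Then the output of Algorithm \ref{alg:est} satisfies
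\[
\E\hat F=F(\ys(x)),\qquad \Vert\hat F-F(\ys(x))\Vert\le44\,\ell\eta/\mu\quad\text{almost surely}.
\]
\end{theo}

\begin{proof}
For the mean, apply \eqref{tube} to $F-F(\bar y)$ and use \eqref{W}. For the error, write
\[
\hat F-F(\ys)=(1-W)\big(F(\bar y)-F(\ys)\big)+W\big(F(\A_N)-F(\ys)-R(r)F'(\A_N)\dot\A_N\big).
\]
The first term has norm at most $8\ell\eta/\mu$. By \eqref{tubebounds} and $m\ge p$, the second has norm at most $9\ell\rho/(p\mu)=36\ell\eta/\mu$.
\end{proof}

\begin{rmk}
The choice $F=f(x,\cdot)$ gives $\E\hat F=\Phi(x)$. If $f$ is $C^1$ and the map
\[
F=\big(\nabla_xf-\nabla^2_{xy}g\,H^{-1}\nabla_yf\big)(x,\cdot)
\]
is $C^1$ with bounded derivative, then $\E\hat F=\nabla\Phi(x)$. The usual plug-in estimate $F(\bar y)$ has bias up to $\ell\eta/\mu$. Algorithm \ref{alg:est} replaces this bias by centered noise of the same order.
\end{rmk}

\subsection{An exact Metropolis method of fixed cost}

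Set
\[
\rho:=\min\Big\{\frac ap,\frac{p\mu\tau}M\Big\},\qquad N:=\lceil\log_2p\rceil,\qquad J:=\Big\lceil\log_2\log_2\frac{8pa}\rho\Big\rceil,
\]
and define
\[
w(x,y):=\one_{\{r\le\rho\}}\frac{\det H}{\vol\mathbb B_\rho}\,e^{-f(x,\A_N)/\tau}\Big(1+\frac{R(r)}\tau\inner{f_y(x,\A_N),\dot\A_N}\Big).
\]
On the tube $\{r\le\rho\}$, the bounds \eqref{tubebounds} show that the last factor lies in $[\frac12,\frac32]$ and that $|f(x,\A_N)-\Phi|\le\tau/2$. By \eqref{tube} with $F=e^{-f(x,\cdot)/\tau}$, the function $w_x:=e^{\Phi(x)/\tau}w(x,\cdot)$ is a probability density. Since $\frac32e^{1/2}\cdot9<23$, Lemma \ref{lem:ell} gives
\begin{equation}\label{dom}
w_x\le\frac{23\cdot\one_{\mathcal E(x,\bar y)}}{\vol\mathcal E(x,\bar y)}\qquad\text{whenever }\norm{G(x,\bar y)}\le\frac\rho{4p}.
\end{equation}

Let $k(x,x')$ be a proposal density on $\R^n$. One iteration of Algorithm \ref{alg:mh} takes at most $N+2J$ Newton steps, two further Hessians, and one evaluation of $f$ and $f_y$. No accuracy parameter enters this count.

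\begin{algorithm}[htbp]
\caption{One iteration of the Metropolis method.}\label{alg:mh}
\begin{algorithmic}[1]
\Require A state $(x,y)$ with $\norm{G(x,y)}\le\rho$, and the stored value $w(x,y)$.
\State Draw $x'$ from $k(x,\cdot)$ and set $\bar y'=\A_J(x',y)$.
\State Draw $y'$ uniformly from $\mathcal E(x',\bar y')$. If $\norm{G(x',y')}>\rho$, return $(x,y)$.
\State Set $\bar y=\A_J(x,y')$. Return $(x',y')$ with probability
\[
\min\Big\{1,\ \frac{w(x',y')\,k(x',x)\det H(x,\bar y)}{w(x,y)\,k(x,x')\det H(x',\bar y')}\Big\},
\]
and return $(x,y)$ otherwise.
\end{algorithmic}
\end{algorithm}

The \emph{spectral gap} of a stationary reversible chain $(X_i)$ is the infimum of $\frac12\E(\varphi(X_1)-\varphi(X_0))^2$ over functions $\varphi$ of unit variance. The \emph{ideal chain} is the Metropolis--Hastings chain for $\nu$ with proposal $k$. It needs exact values of $\Phi$.

\begin{theo}\label{thm:mh}
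Suppose $\nu$ exists and $k(x,x')=0$ whenever $\norm{x-x'}>\mu^2/(2LQ)$. Then Algorithm \ref{alg:mh} is reversible with respect to $\nu(dx)\,w_x(y)\,dy$, whose $x$-marginal is $\nu$. Its spectral gap is at least $\gamma_0/23$, where $\gamma_0$ is the spectral gap of the ideal chain.
\end{theo}

\begin{proof}
Let $(x,y)$ and $(x',y')$ lie in the tube, with $\norm{x-x'}\le a/(2L)$. Then $\norm{G(x',y)}\le\rho+a/2\le a$. Lemma \ref{lem:newton} gives $\norm{G(x',\bar y')}\le2a\,2^{-2^J}\le\rho/(4p)$, and the same holds for $(x,\bar y)$. By Lemma \ref{lem:ell}, the forward and backward proposal densities are $k(x,x')/\vol\mathcal E(x',\bar y')$ and $k(x',x)/\vol\mathcal E(x,\bar y)$. So Step 3 is the Metropolis--Hastings rule for $w$, which proves reversibility.

We compare Dirichlet forms as is done for pseudo-marginal chains in \cite{AV}. Write $\nu(x)$ for the density of $\nu$, and let
\[
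j(x,x'):=\min\{\nu(x)k(x,x'),\nu(x')k(x',x)\},\qquad \alpha(x):=\frac1{\nu(x)}\int j(x,x')\,dx' .
\]
By \eqref{dom}, the stationary density of accepted moves from $(x,y)$ to $(x',y')$ is at least $j(x,x')w_x(y)w_{x'}(y')/23$. Given $\varphi$, let $u(x)$ and $V(x)$ be the mean and variance of $\varphi(x,\cdot)$ under $w_x$. The Dirichlet form of $\varphi$ is then at least
\begin{equation}\label{dir}
\frac1{23}\Big(\frac12\iint j(x,x')\,(u(x)-u(x'))^2\,dx\,dx'+\int\alpha V\,d\nu\Big).
\end{equation}
Testing the ideal chain with the indicator of a set $U$ gives $\gamma_0\,\nu(U)(1-\nu(U))\le\int_U\alpha\,d\nu$. Since $\nu$ has no atoms, it follows that $\alpha\ge\gamma_0$ almost everywhere. Thus \eqref{dir} is at least $\frac{\gamma_0}{23}\big(\Var_\nu(u)+\int V\,d\nu\big)=\frac{\gamma_0}{23}\Var(\varphi)$.
\end{proof}

\section{Lower bounds}

We now fix $x$ and drop it from the notation. Let $\mathcal G$ be the class of $C^\infty$ functions $g:\R^p\to\R$ such that $\frac12I\preceq\nabla^2g\preceq2I$, the Hessian is $1$-Lipschitz, and the minimizer $\ys(g)$ lies in $\mathbb B_1$. One definition covers both estimators and potentials.

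\begin{defin}\label{def:rule}
Let $(\Omega,\lambda)$ be a $\sigma$-finite measure space. A \emph{rule with $N$ calls} is a measurable procedure that receives $\omega\in\Omega$, makes at most $N$ adaptive calls to an oracle for $g$, and returns a real number $X(\omega;g)$. It is \emph{exact} on a subclass of $\mathcal G$ if
\[
\int X(\omega;g)\,\lambda(d\omega)=2+\ys_1(g)\quad\text{for every $g$ in the subclass},
\]
where $\ys_1$ is the first coordinate of $\ys$. It is an \emph{estimator} if $\lambda$ is a probability measure.
\end{defin}

Up to the added constant, an exact estimator is an unbiased estimator of $\ys_1$. To include potentials, fix a smooth Lipschitz function $f_0$ equal to $-\tau\log(2+y_1)$ on $\mathbb B_1$. If $h$ satisfies \eqref{goal} for $f=f_0$, with $Z$ independent of $g$, then $X=e^{-h/\tau}/Z$ is an exact rule for Lebesgue measure. Its integration variable may have any dimension.

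\subsection{The number of Newton steps}

In this subsection, a call returns the value and \emph{all} derivatives of $g$ at one point. It is known that Newton's doubly logarithmic rate cannot be improved for deterministic second-order methods in high dimension \cite{ASS}. Here the dimension is fixed, and we need the precise decay of the small probability that a randomized method lands much closer to $\ys$.

\begin{theo}\label{thm:sharp}
Let $N\ge1$ and $s\in(1,\infty]$. An estimator with $N$ calls that is exact on $\mathcal G$ and satisfies $\sup_{g\in\mathcal G}\norm{X(\cdot\,;g)}_{L^s}<\infty$ exists if and only if
\[
2^N>p\Big(1-\frac1s\Big)\quad\text{when }s<\infty,\qquad\qquad 2^N\ge p\quad\text{when }s=\infty .
\]
\end{theo}

\begin{proof}
\emph{Sufficiency.} Apply Proposition \ref{prop:tube} with $\mu=\frac12$, $Q=1$, $\rho=1/(4p)$ and $F(y)=2+y_1$. The set $\{r\le\rho\}$ lies in $\mathbb B_2$. Draw $y$ uniformly from $\mathbb B_2$. Return $0$ if $r>\rho$, and otherwise return the integrand of \eqref{tube} multiplied by $\vol\mathbb B_2/\vol\mathbb B_\rho$. This estimator is exact, and it calls the oracle only at $\A_0,\dots,\A_{N-1}$.

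By \eqref{tubebounds}, $|X|\le C(1+r^{m-p})\one_{\{r\le\rho\}}$, and $z=G(y)$ has a density bounded by $C$, where $C$ is uniform over $\mathcal G$. So $X$ is uniformly bounded if $m\ge p$. Its $s$-th moment is uniformly bounded if $s(p-m)<p$, which is the stated condition.

\emph{Necessity.} We construct a random $g$ whose minimizer is displaced independently at $T$ nested scales. Below, $C$ denotes constants that may depend on $p$, $N$ and $s$, but not on $T$ or on the scale index $k$.

\emph{Step 1: the instance.} Let $\psi$ be a $C^\infty$ function with compact support in the open unit ball and equal to $1$ on $\mathbb B_{1/2}$. Let $\xi_0,\dots,\xi_{T-1}$ be independent and uniform in $\mathbb B_1$. For $0<\epsilon\le\frac14$, put
\begin{gather*}
\rho_k:=4^{-k},\qquad b_0:=0,\qquad b_{k+1}:=b_k+\epsilon\rho_k^2\xi_k,\\
g(y):=\frac12\norm y^2-\sum_{k=0}^{T-1}\epsilon\rho_k^2\,\inner{\xi_k,y-b_k}\,\psi\Big(\frac{y-b_k}{\rho_k}\Big).
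\end{gather*}
Let $U_k$ and $U_k'$ be the open balls about $b_k$ of radii $\rho_k$ and $\rho_k/2$. Then $U_{k+1}\subset U_k'$. The $k$-th term of the sum is supported in $U_k$ and is affine on $U_k'$. Its second and third derivatives are bounded by $C\epsilon$ and vanish outside $U_k\setminus U_k'$, and these annuli are disjoint. Near $b_T$ we have $\nabla g(y)=y-b_T$. Hence we can fix $\epsilon$, independently of $T$, so that always $g\in\mathcal G$ and $\ys(g)=b_T$.

\emph{Step 2: the depth reached.} We may assume that exactly $N$ calls are made. Let $D_i$ be the number of balls among $U_0,\dots,U_{T-1}$ that contain at least one of the first $i$ query points, with $D_0=0$. Let $\F_k$ be generated by $\omega,\xi_0,\dots,\xi_{k-1}$.

The ball $U_k$ and the restriction of $g$ to its complement, with all derivatives, are $\F_k$-measurable. By induction on $i$, it follows that $\{D_i\le k\}\in\F_k$, and that on this event the first $i$ answers are $\F_k$-measurable. On the same event, the next query point is $\F_k$-measurable, and so is $X$ when $i=N$.

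Let $j<k<T$. On $\{D_i=j\}$, the event $D_{i+1}>k$ requires the next query point to be within $\rho_k$ of $b_k$. Given $\F_j$ and $\xi_{j+1},\dots,\xi_{k-1}$, that query point is fixed, while $b_k$ is uniform in a ball of radius $\epsilon\rho_j^2$. Therefore
\[
\Prob(D_{i+1}>k\mid D_i=j)\le\epsilon^{-p}\,4^{-p(k-2j)} .
\]
This bound holds trivially for $k\le j$ and for $k\ge T$. Consequently,
\begin{equation}\label{rec}
\Prob(D_{i+1}\ge k)\le C\,\E\min\{1,4^{-p(k-2D_i)}\}.
\end{equation}
We claim that
\begin{equation}\label{tail}
\Prob(D_i\ge k)\le C\,4^{-pk/2^{i-1}}\qquad(1\le i\le N).
\end{equation}
For $i=1$ this is \eqref{rec} with $D_0=0$. Suppose it holds for $i$, and put $v:=p/2^{i-1}\le p$. The expectation in \eqref{rec} is at most
\[
\Prob(D_i\ge k/2)+C\sum_{j<k/2}4^{-vj}\,4^{-p(k-2j)}\le C\,4^{-vk/2},
\]
because the sum is geometric with ratio $4^{2p-v}>1$. This proves \eqref{tail}.

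\emph{Step 3: every scale must contribute.} Exactness says that $\E[X\mid\xi_0,\dots,\xi_{T-1}]=2+(b_T)_1$. Multiply by the first coordinate $\xi_{k,1}$ of $\xi_k$, which has mean $0$ and variance $1/(p+2)$. This gives
\[
\E[X\xi_{k,1}]=\frac{\epsilon\,16^{-k}}{p+2}.
\]
The variable $X\one_{\{D_N\le k\}}$ is $\F_k$-measurable, so it is uncorrelated with $\xi_{k,1}$. Put $x_j:=\Vert X\one_{\{D_N=j\}}\Vert_{L^s}$, where the norm is over all the randomness, and put $\kappa:=p(1-1/s)/2^N$. H\"older's inequality and \eqref{tail} give, for $0\le k<T$,
\begin{equation}\label{scale}
16^{-k}\le C\,\E\big[|X|\one_{\{D_N>k\}}\big]\le C\sum_{j>k}x_j\,16^{-\kappa j}.
\end{equation}

If $s=\infty$, the $x_j$ are bounded independently of $T$. Letting $k$ and $T$ grow in \eqref{scale} forces $\kappa\le1$, that is, $2^N\ge p$.

If $s<\infty$, suppose that $\kappa\ge1$. Then \eqref{scale} gives $1\le C\sum_{j>k}x_j16^{k-j}$, and Jensen's inequality gives $1\le C\sum_{j>k}x_j^s16^{k-j}$. Summing over $k<T$ yields
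\[
T\le C\sum_jx_j^s=C\,\E|X|^s .
\]
The right side is bounded independently of $T$, a contradiction. Hence $\kappa<1$.
\end{proof}

\begin{coro}
Take $f=f_0$. Consider potentials $h(u;g)$, with $u$ in a Euclidean space of any fixed dimension, that are evaluated with at most $N$ calls and satisfy
\[
\int e^{-h(u;g)/\tau}\,du=Z\,e^{-f_0(\ys(g))/\tau},\qquad h(u;g)\ge c_1\norm u-c_2
\]
for all $g\in\mathcal G$. Here $Z>0$, $c_1>0$ and $c_2$ do not depend on $g$. Such a potential exists if and only if $N\ge\lceil\log_2p\rceil$.
\end{coro}

\begin{proof}
Existence follows from Theorem \ref{thm:main} with $d=p$ and from \eqref{coercive}. Conversely, $N=0$ is impossible because the integral depends on $g$. For $N\ge1$, draw $u$ from the density $\zeta\propto e^{-c_1\norm u/\tau}$ and return $e^{-h(u;g)/\tau}/(Z\zeta(u))$. This estimator is exact and uniformly bounded, so $2^N\ge p$ by Theorem \ref{thm:sharp}.
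\end{proof}

So for $p>2$, no one-step formula can be both exact and uniformly coercive on $\mathcal G$.

\subsection{Hessian-free methods}

We finally ask whether the linear solves can be avoided. Let $\mathbb S$ be the space of symmetric $p\times p$ matrices with the Frobenius inner product, and let $\mathcal Q:=\{H\in\mathbb S:I\prec H\prec2I\}$. For $H\in\mathcal Q$, the function $g_H(y):=\frac12y^\top Hy-y_1$ belongs to $\mathcal G$, and $\ys_1=(H^{-1})_{11}$. A value, a gradient or a Hessian-vector product of $g_H$ is determined by one product $Hv$. In this subsection, a call returns such a product.

Let $\Delta$ be the constant-coefficient differential operator on $\mathbb S$ defined by $\Delta e^{\tr(\Xi H)}=\det(\Xi)\,e^{\tr(\Xi H)}$ for $\Xi\in\mathbb S$. The symmetric Cayley identity (see \cite{CSS}) states that, for positive definite $H$ and real $\alpha$,
\begin{equation}\label{cayley}
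\Delta(\det H)^\alpha=\alpha\Big(\alpha+\frac12\Big)\cdots\Big(\alpha+\frac{p-1}2\Big)(\det H)^{\alpha-1}.
\end{equation}
We show that $\Delta$ annihilates the mean of every rule with few calls. This is analogous to John's equation for integrals over lines \cite{John}. Adaptivity is handled by Gaussian conditioning, as in \cite{SER}.

\begin{theo}\label{thm:hf}
Suppose a rule with $N$ matrix-vector products is exact on $\{g_H:H\in\mathcal Q\}$, and $\sup_{H\in\mathcal Q}\int|X(\omega;H)|\,\lambda(d\omega)<\infty$. Then $N\ge p/2$.
\end{theo}

\begin{proof}
Differentiating \eqref{cayley} at $\alpha=0$ gives $\Delta\log\det H=2^{1-p}(p-1)!/\det H$. Differentiating this with respect to $H_{11}$ gives
\[
\Delta\,(H^{-1})_{11}=-2^{1-p}(p-1)!\,\frac{(H^{-1})_{11}}{\det H}<0\quad\text{on }\mathcal Q .
\]
Take a nonzero function $\phi\in C_c^\infty(\mathcal Q)$ with $\phi\ge0$. Integration by parts shows that $\int\big(2+(H^{-1})_{11}\big)\Delta\phi\,dH\ne0$. By exactness and Fubini's theorem, there is an $\omega$ for which
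\[
\mathcal I:=\int X(\omega;H)\,\Delta\phi(H)\,dH
\]
converges absolutely and is nonzero. Fix this $\omega$. The rule is now deterministic, and we let it return $0$ wherever it is undefined.

Run the rule on a standard Gaussian element $H$ of $\mathbb S$, with density $\Gamma\propto e^{-\norm H_F^2/2}$. Let $V$ be the span of the queries, and let $\mathbb T:=\{B\in\mathbb S:Bv=0\text{ for all }v\in V\}$. The answers determine $\mathbb T$ and the orthogonal projection $H_0$ of $H$ onto $\mathbb T^\perp$. Each call is a linear measurement chosen from earlier answers. So by induction on the calls, $H-H_0$ is a standard Gaussian element of $\mathbb T$ given the answers.

We have $\mathcal I=\E[X\,\Delta\phi(H)/\Gamma(H)]$, and $X$ is determined by the answers. Since $\norm H_F^2=\norm{H_0}_F^2+\norm{H-H_0}_F^2$, the conditional mean of $\Delta\phi(H)/\Gamma(H)$ given the answers is a multiple of
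\[
\Lambda(H_0):=\int_{\mathbb T}\Delta\phi(H_0+B)\,dB .
\]
For fixed $\mathbb T$, the function $\Lambda$ is smooth and compactly supported on $\mathbb T^\perp$. Its Fourier transform is the restriction of $i^p\det(\Xi)\hat\phi(\Xi)$ to $\Xi\in\mathbb T^\perp$. Every such $\Xi$ maps $V^\perp$ into $V$. If $N<p/2$, then $\dim V^\perp>\dim V$, so $\det\Xi=0$. Then $\Lambda=0$ and $\mathcal I=0$, a contradiction.
\end{proof}

\begin{rmk}
For potentials, $X\ge0$ and the integrability condition is automatic, so the theorem covers singular potentials too. Moreover, $(H^{-1})_{11}$ is the hypergradient for $f=y_1$ and $g=\frac12y^\top Hy-xy_1$. Hence every hypergradient estimator that always uses fewer than $p/2$ gradients or Hessian-vector products of $g$, and has a uniformly bounded first moment, is biased on some quadratic with condition number below two.
\end{rmk}

\section{Conclusion}

Under Assumption \ref{ass}, constraint dissolving can preserve the entire hyper-objective. At every temperature, $\Phi$ is, up to a known constant, the free energy $-\tau\log\int e^{-h/\tau}dy$ of an explicit potential with a finite penalty parameter. The same integration along Newton rays gives unbiased estimators and an exact Markov chain of fixed cost. On the class $\mathcal G$, the number $\lceil\log_2p\rceil$ of evaluation points is optimal for uniformly bounded estimators and for uniformly coercive potentials with a fixed normalization, while Hessian-free potentials need at least $p/2$ calls.

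These results give exactness under a worst-case cost bound. They do not show a speedup over solving the lower level to machine precision, and the lower bounds do not apply to methods whose cost is bounded only in expectation. It remains open whether nearly linearly many gradient calls suffice for a nonquadratic lower level, and how to extend the construction to general embedded manifolds.

\begin{thebibliography}{99}
\small
\bibitem{AV} C. Andrieu and M. Vihola. Convergence properties of pseudo-marginal Markov chain Monte Carlo algorithms. \emph{Ann. Appl. Probab.}, 25, 2015.
\bibitem{ASS} Y. Arjevani, O. Shamir, and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. \emph{Math. Program.}, 178, 2019.
\bibitem{AW} J.-M. Aza\"is and M. Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\bibitem{BGL} D. Bakry, I. Gentil, and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
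\bibitem{BA} A. Beatson and R. P. Adams. Efficient optimization of loops and limits with randomized telescoping sums. \emph{ICML}, 2019.
\bibitem{BP} J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. \emph{Math. Program.}, 188, 2021.
\bibitem{BS} S. C. Brenner and L. R. Scott. \emph{The Mathematical Theory of Finite Element Methods}. Springer, third edition, 2008.
\bibitem{CaiAdams} D. Cai and R. P. Adams. Multi-fidelity Monte Carlo: a pseudo-marginal approach. \emph{NeurIPS}, 2022.
\bibitem{CP} R. Car and M. Parrinello. Unified approach for molecular dynamics and density-functional theory. \emph{Phys. Rev. Lett.}, 55, 1985.
\bibitem{CSS} S. Caracciolo, A. D. Sokal, and A. Sportiello. Algebraic/combinatorial proofs of Cayley-type identities for derivatives of determinants and pfaffians. \emph{Adv. Appl. Math.}, 50, 2013.
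\bibitem{Devroye} L. Devroye. \emph{Non-Uniform Random Variate Generation}. Springer, 1986.
\bibitem{Estrin} R. Estrin, M. P. Friedlander, D. Orban, and M. A. Saunders. Implementing a smooth exact penalty function for equality-constrained nonlinear optimization. arXiv:1910.04300, 2019.
\bibitem{Fixman} M. Fixman. Classical statistical mechanics of constraints: a theorem and application to polymers. \emph{Proc. Natl. Acad. Sci. USA}, 71, 1974.
\bibitem{GW} S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
\bibitem{Grazzi} R. Grazzi, L. Franceschi, M. Pontil, and S. Salzo. On the iteration complexity of hypergradient computation. \emph{ICML}, 2020.
\bibitem{GWY} Z. Gu, Q. Wu, and J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.
\bibitem{HXLT} X. Hu, N. Xiao, X. Liu, and K.-C. Toh. An improved unconstrained approach for bilevel optimization. arXiv:2208.00732, 2022.
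\bibitem{John} F. John. The ultrahyperbolic differential equation with four independent variables. \emph{Duke Math. J.}, 4, 1938.
\bibitem{Kwon} J. Kwon, D. Kwon, S. Wright, and R. Nowak. A fully first-order method for stochastic bilevel optimization. \emph{ICML}, 2023.
\bibitem{LRS} T. Leli\`evre, M. Rousset, and G. Stoltz. \emph{Free Energy Computations: A Mathematical Perspective}. Imperial College Press, 2010.
\bibitem{LowyLiu} A. Lowy and D. Liu. Differentially private bilevel optimization: efficient algorithms with near-optimal rates. Preprint, 2025.
\bibitem{Lyne} A.-M. Lyne, M. Girolami, Y. Atchad\'e, H. Strathmann, and D. Simpson. On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods. \emph{Statist. Sci.}, 30, 2015.
\bibitem{Masiha} S. Masiha, Z. Shen, N. Kiyavash, and N. He. Select-then-differentiate: solving bilevel optimization with manifold lower-level solution sets. arXiv:2605.09209, 2026.
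\bibitem{RG} C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, 63, 2015.
\bibitem{SER} M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.
\bibitem{Smale} S. Smale. A convergent process of price adjustment and global Newton methods. \emph{J. Math. Econom.}, 3, 1976.
\bibitem{Stuart} A. M. Stuart. Inverse problems: a Bayesian perspective. \emph{Acta Numer.}, 19, 2010.
\bibitem{Hybrid} N. Xiao, X. Hu, X. Liu, and K.-C. Toh. A hybrid subgradient method for nonsmooth nonconvex bilevel optimization. arXiv:2505.22040, 2025.
\bibitem{XLT} N. Xiao, X. Liu, and K.-C. Toh. Dissolving constraints for Riemannian optimization. \emph{Math. Oper. Res.}, 49, 2024.
\bibitem{Zappa} E. Zappa, M. Holmes-Cerfon, and J. Goodman. Monte Carlo on manifolds: sampling densities and integrating functions. \emph{Comm. Pure Appl. Math.}, 71, 2018.
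\bibitem{ZLT} R. Zhang, Q. Liu, and X. T. Tong. Sampling in constrained domains with orthogonal-space variational gradient descent. \emph{NeurIPS}, 2022.
\end{thebibliography}

\end{document}
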